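\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{On the exceptional frequencies in the CLT for discrete Fourier transforms of functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete Fourier transform of a stationary, ergodic, purely non-deterministic and square integrable time series in a Hilbert space is known to be asymptotically normal at Lebesgue almost every frequency. We determine how large the exceptional set can be, up to a countable set which is empty under weak mixing. Under the same assumptions we replace Lebesgue measure by any measure satisfying an explicit condition in terms of the decay of the predictions of the series. For every rate of decay, this condition identifies exactly the compact sets which can be exceptional. For strongly mixing series with coefficients $\alpha(n)$ and quantile function $Q$, and for $0\leq s<1$, we show that $\sum_n n^{-s}\int_0^{\alpha(n)}Q^2(u)\,du<\infty$ implies the invariance principle outside a set of $s$-dimensional Hausdorff measure zero. This condition is sharp as well.
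\end{abstract}

\section{Introduction}

Let $(X_t\colon t\in\mathbb{Z})$ be a \emph{functional time series}, that is, a sequence of random elements of a separable Hilbert space. Typical observations are curves recorded on consecutive days. Frequency domain methods for such data, among them the periodogram and tests for a hidden period, are built on the discrete Fourier transform
$$
S_n(\theta)=\sum_{t=1}^n X_te^{-\ii t\theta},\qquad \theta\in\TT=\mathbb{R}/2\pi\mathbb{Z}.
$$
\citet{PT} proved a central limit theorem (CLT) for $S_n(\theta)$ under cumulant conditions of all orders. \citet{CH}, extending the scalar theorem of \citet{PW}, showed that no rate of dependence is needed if a null set of frequencies is discarded. Write $\mathcal{G}_t$ for the past up to time $t$ and $\mathcal{G}_{-\infty}=\bigcap_t\mathcal{G}_t$. Their main theorem states that $S_n(\theta)/\sqrt n$ has a complex Gaussian limit for Lebesgue almost every $\theta$ under the following hypothesis.

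\begin{Assumption}\label{ass}
The series $(X_t)$ is stationary and ergodic, $E\|X_0\|^2<\infty$, and $E[X_0|\mathcal{G}_{-\infty}]=0$ a.s.
\end{Assumption}

The almost everywhere theory has been developed in several directions. \citet{CC} gave a proof based on the Fej\'er--Lebesgue theorem and treated $K$-systems. \citet{BP} obtained a quenched CLT. Under additional projective conditions, \citet{CMP} proved a law of the iterated logarithm and \citet{Ba} proved invariance principles at fixed frequencies. Random fields and random measures are covered by \citet{PZ} and \citet{Bj}. At the other extreme there are short memory conditions which give the CLT at a prescribed frequency. For $\theta=0$ and strongly mixing series the sharp condition is that of \citet{DMR}. It was carried over to Hilbert spaces by \citet{MPU} and \citet{DM}.

Between these extremes lie the series whose dependence decays too slowly for the short memory theory. \citet{CH} point out that one would like to know at which frequencies their theorem applies, and that it only guarantees that the remaining ones have measure zero. We are not aware of earlier sharp bounds on the size of this set. The corresponding question for Fourier series is classical: by \citet{Be} and \citet{SZ}, decay of the coefficients forces the set of divergence to have capacity zero.

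In this article we answer the question for the CLT. Theorem~\ref{th1} needs only Assumption~\ref{ass}. It shows that the exceptional set is null for every measure which satisfies an explicit condition involving the predictions $E[X_n|\mathcal{G}_0]$. (Countably many further frequencies must be left out if the underlying shift has non-trivial eigenvalues.) Lebesgue measure always satisfies the condition, so the CLT of \citet{CH} is a special case. Theorem~\ref{th2} uses a first moment coefficient and gives the invariance principle outside a set of Hausdorff measure zero. For strongly mixing series it provides a scale of conditions, indexed by the dimension $s\in[0,1)$, which starts at the condition of \citet{DMR}. Theorems~\ref{th3} and~\ref{th4} show that both results are optimal, already for real valued series.

The theorems are stated in Section~\ref{se:main} and applied to standard models in Section~\ref{se:examples}. Section~\ref{se:proofs} contains the proofs.

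\section{Main results}\label{se:main}

We first fix the setting. Let $T$ be an invertible, ergodic, measure preserving transformation of a countably generated probability space, and let $\mathcal{G}_t=T^{-t}\mathcal{G}_0$ be an increasing filtration. We take $X_t=X_0\circ T^t$, where $X_0$ is $\mathcal{G}_0$-measurable with values in a real separable Hilbert space $H_0$. This includes the shift on the path space with $\mathcal{G}_t=\sigma(X_k\colon k\leq t)$. Put $H=H_0+\ii H_0$, $E_t=E[\,\cdot\,|\mathcal{G}_t]$, $\mathcal{P}_t=E_t-E_{t-1}$ and $\nu_2(X)=(E\|X\|^2)^{1/2}$. The trace norm is $\|\cdot\|_{\mathcal{T}}$, and $\mathcal{CN}_H(0,\Gamma)$ is the law of a circularly-symmetric Gaussian element $Z$ with $E[Z\otimes Z]=\Gamma$.

For $x\in\TT$ let $|x|$ be the distance to $0$. We write $\HH^s$ for the $s$-dimensional Hausdorff measure on $\TT$, so that $\HH^0$ is the counting measure. For a finite positive Borel measure $\mu$ on $\TT$ we set $\widehat\mu(t)=\int e^{-\ii t\theta}\mu(d\theta)$ and
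$$
\kappa_\mu(n)=\Big(\sum_{t=0}^n|\widehat\mu(t)|^2\Big)^{1/2},\qquad
\omega_\mu(h)=\sup_{x\in\TT}\mu\{\theta\colon|\theta-x|\leq h\},
$$
with $\kappa_\mu(-1)=0$.

Let $\Lambda$ be the countable group of those $\varphi\in\TT$ for which $e^{\ii\varphi}$ is an eigenvalue of $T$. We call $\theta$ \emph{admissible} if $2\theta\notin\Lambda$ or $\theta\in\{0,\pi\}$. All but countably many frequencies are admissible. If $T$ is weakly mixing, then $\Lambda=\{0\}$ and all frequencies are admissible. This is the case for Bernoulli shifts and for the path space of a strongly mixing series.

For a stationary sequence $Y=(Y_t)$ write $S_n(Y;\theta)=\sum_{t=1}^nY_te^{-\ii t\theta}$. Let $R^m_t=E_{t-m}X_t$ be the part of $X_t$ which is known $m$ steps in advance, and put
\begin{align*}
\eta_m(\theta)&=\limsup_{n\to\infty}n^{-1/2}\,\nu_2\big(S_n(R^m;\theta)\big),\\
\eta_m^*(\theta)&=\limsup_{n\to\infty}n^{-1/2}\,\nu_2\Big(\max_{k\leq n}\|S_k(R^m;\theta)\|\Big).
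\end{align*}
Seminorms of this type are a standard tool in martingale approximation, see \citet{GP}. Our \emph{exceptional sets} are the Borel sets
$$
N=\{\theta\colon \inf_{m\geq0}\eta_m(\theta)>0\}\quad\subset\quad N^*=\{\theta\colon \inf_{m\geq0}\eta^*_m(\theta)>0\}.
$$

Under Assumption~\ref{ass} the numbers $r_n=\nu_2(E_0X_n)=\nu_2(R_0^n)$ decrease to zero. For any such sequence $r=(r_n\colon n\geq0)$ define
\begin{equation}\label{J}
J_r(\mu)=\sum_{n\geq0}r_n\big(\kappa_\mu(n)-\kappa_\mu(n-1)\big)=\sum_{n\geq0}(r_n-r_{n+1})\,\kappa_\mu(n).
\end{equation}

\begin{Theorem}\label{th1}
Let Assumption~\ref{ass} hold. Then $\mu(N)=0$ for every finite measure $\mu$ with $J_r(\mu)<\infty$. For each $\theta\notin N$ there is a non-negative definite trace class operator $\mathcal{F}_\theta$ with the following properties.
\begin{description}
\item[(I)] $\big\|\frac1nE[S_n(\theta)\otimes S_n(\theta)]-2\pi\mathcal{F}_\theta\big\|_{\mathcal{T}}\to0$.
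\item[(II)] If $2\theta\notin\Lambda$, then $S_n(\theta)/\sqrt n\stackrel{d}{\to}\mathcal{CN}_H(0,2\pi\mathcal{F}_\theta)$. If $\theta\in\{0,\pi\}$, the limit is the real Gaussian law $\mathcal{N}_{H_0}(0,2\pi\mathcal{F}_\theta)$.
\item[(III)] If $\theta_1,\ldots,\theta_d\notin N$ are admissible and $\theta_j\pm\theta_l\notin\Lambda$ for $j\neq l$, then the convergence in {\bf (II)} holds jointly, with independent limits.
\end{description}
\end{Theorem}

For Lebesgue measure $\kappa_\mu(n)$ is constant in $n\geq 0$, so $J_r(\mu)<\infty$ and we recover the CLT of \citet{CH}. By {\bf (I)}, $\mathcal{F}_\theta$ agrees almost everywhere with their spectral density operator. Some restriction in {\bf (III)} is needed, since $S_n(-\theta)$ is the conjugate of $S_n(\theta)$. For a point mass, $J_r(\mu)<\infty$ is the familiar short memory condition $\sum_n r_n/\sqrt n<\infty$, compare \citet{MW}. However slowly $r_n$ decays, some singular measures satisfy the condition: for a Riesz product with sufficiently sparse frequencies, $\kappa_\mu$ grows as slowly as we please.

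The coefficient $r_n$ does not distinguish between a weak prediction which is always available and a strong one which is rarely available. For our second result we therefore introduce
\begin{align*}
\gamma_n&=\sup_I\,E\bigg[\Big(\frac1{|I|}\sum_{t\in I}\|E_0X_t\|^2\Big)^{1/2}\bigg],\\
\delta_n&=\inf_{z>0}\big\{z\gamma_n+E(\|X_0\|^2-z^2)_+\big\},
\end{align*}
where $I$ runs through the finite intervals of integers in $[n,\infty)$. Since $\gamma_n\leq r_n$, both sequences decrease to zero under Assumption~\ref{ass}. They are block versions of the first moment coefficients of \citet{DD}. We also use the strong mixing coefficients and the quantile function,
\begin{align*}
\alpha(n)&=\sup\big\{|P(A\cap B)-P(A)P(B)|\colon A\in\mathcal{G}_0,\ B\in\sigma(X_t\colon t\geq n)\big\},\\
Q(u)&=\inf\{x\geq0\colon P(\|X_0\|>x)\leq u\}.
\end{align*}
Let $W_n(\theta)\in C([0,1],H)$ be the polygonal line with vertices $(k/n,S_k(\theta)/\sqrt n)$, $0\leq k\leq n$.

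\begin{Theorem}\label{th2}
Let Assumption~\ref{ass} hold. For every admissible $\theta\notin N^*$, the process $W_n(\theta)$ converges weakly to the Brownian motion whose law at time $1$ is the limit in {\bf (II)}. For frequencies outside $N^*$ which are as in {\bf (III)}, the convergence is joint and the limits are independent. Moreover:
\begin{description}
\item[(a)] $\mu(N^*)=0$ for every finite measure $\mu$ with $\sum_{n\geq1}\omega_\mu(1/n)\,\delta_n<\infty$.
\item[(b)] If $0\leq s<1$ and $\sum_{n\geq1}n^{-s}\delta_n<\infty$, then $\HH^s(N^*)=0$. This holds in particular if
\begin{equation}\label{mix}
\sum_{n\geq1}n^{-s}\int_0^{\alpha(n)}Q^2(u)\,du<\infty.
\end{equation}
\end{description}
\end{Theorem}

With $\alpha^{-1}(u)=\#\{n\geq1\colon\alpha(n)>u\}$, condition \eqref{mix} is equivalent to
$$
\int_0^1\big(\alpha^{-1}(u)\big)^{1-s}Q^2(u)\,du<\infty.
$$
For $s=0$ this is the condition of \citet{DMR}, and $N^*$ is empty. For $s=1$ it formally becomes $E\|X_0\|^2<\infty$, which is the moment condition of the almost everywhere CLT.

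We turn to optimality. In the next two theorems the constructed processes carry their natural filtration.

\begin{Theorem}\label{th3}
Let $(r_n\colon n\geq 0)$ be any non-increasing sequence tending to zero, and let $K\subset\TT$ be compact and non-empty. The following are equivalent.
\begin{description}
\item[(i)] $J_r(\mu)=\infty$ for every probability measure $\mu$ on $K$.
\item[(ii)] $K\subset N$ for some series satisfying Assumption~\ref{ass} and $\nu_2(E_0X_n)\leq r_n$ for all $n$.
\item[(iii)] There is a real Gaussian series satisfying Assumption~\ref{ass} and $\nu_2(E_0X_n)\leq r_n$ for all $n$, such that $|S_n(\theta)|/\sqrt n\to\infty$ in probability for every $\theta\in K$.
\end{description}
\end{Theorem}

\begin{Theorem}\label{th4}
\textbf{(a)} Let $0\leq s<1$. Let $(a_n)\subset[0,1]$ be non-increasing with limit zero, and let $Q_0\geq0$ be non-increasing and square integrable on $(0,1]$. Suppose that
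$$
\sum_{n\geq1}n^{-s}\int_0^{a_n}Q_0^2(u)\,du=\infty.
$$
Then there is a real series satisfying Assumption~\ref{ass}, with $\alpha(n)\leq a_n$ for $n\geq 1$ and $Q\leq Q_0$, such that $(S_n(\theta)/\sqrt n)$ is not tight for any $\theta$ in a compact set of positive $\HH^s$-measure.

\textbf{(b)} Let $0<s\leq1$ and let $K\subset\TT$ be any set with $\HH^s(K)=0$. Then there is a real, centered, stationary and strongly mixing series with $|X_t|\leq1$, such that $(S_n(\theta)/\sqrt n)$ is not tight for any $\theta\in K$. If $s<1$, it can be chosen with $\sum_nn^{-s}\alpha(n)<\infty$.
\end{Theorem}

For bounded series and $0<s<1$, Theorems~\ref{th2} and~\ref{th4} give a complete description. The CLT can fail at every point of a set $K$ under $\sum_nn^{-s}\alpha(n)<\infty$ if and only if $\HH^s(K)=0$.

\section{Examples}\label{se:examples}

We now compute the resulting bounds on the Hausdorff dimension in two common frameworks. We use Frostman's lemma \citep[Theorem~8.8]{Ma}: a Borel set of positive $\HH^s$-measure carries a finite measure $\mu\neq0$ with $\omega_\mu(h)\leq h^s$. (For $s=0$ take a point mass.) For $0\leq s<1$ we also fix a compact set $K_s$ with $\HH^s(K_s)>0$ which, for every $L\geq 1$, can be covered by $O(L^s)$ arcs of radius $1/L$. A self-similar Cantor set will do, or a single point if $s=0$.\bigskip

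\noindent
\emph{Example 1: Bernoulli shifts and linear processes.}\bigskip

\noindent
Let $X_t=f(\varepsilon_t,\varepsilon_{t-1},\ldots)$ be centered and square integrable, with i.i.d.\ innovations which generate the filtration. Let $X_0^{(n)}$ be obtained from $X_0$ by replacing $\varepsilon_{-n},\varepsilon_{-n-1},\ldots$ with independent copies. Then $r_n\leq\nu_2(X_0-X_0^{(n)})$. When these distances are summable, \citet{CH} obtain the CLT at every frequency. Suppose only that $r_n=O(n^{-b})$ with $0<b<1/2$. Then
\begin{equation}\label{dim1}
\dim N\leq1-2b.
\end{equation}
Indeed, if $\omega_\mu(h)\leq h^s$, then Lemma~\ref{le:sieve} below with $x_t=\overline{\widehat\mu(t)}$ and the Cauchy--Schwarz inequality give $\kappa_\mu(n)^2=O(n^{1-s})$. So $J_r(\mu)<\infty$ for $s>1-2b$. For instance, let $X_t=\sum_{k\geq0}\Psi_k(\varepsilon_{t-k})$ have centered, square integrable innovations and operator norms $\|\Psi_k\|=O(k^{-d})$, where $1/2<d<1$. Then the CLT holds outside a set of dimension at most $2-2d$.

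The bound \eqref{dim1} is attained. Put $s=1-2b$ and let $\mu$ be a probability measure on $K_s$. The function $m_L$ in \eqref{mL} below has integral $2$ and is supported on a set of measure $O(L^{s-1})$. Hence \eqref{mL} gives $\kappa_\mu(L-1)\geq cL^b$. Theorem~\ref{th3} therefore applies to $K_s$, even with $r_n=(n+1)^{-b}/\log(n+2)$. For this rate $\sum_nn^{-s}r_n^2<\infty$. So $\delta_n$ cannot be replaced by $r_n^2$ in Theorem~\ref{th2}.\bigskip

\noindent
\emph{Example 2: Strongly mixing processes.}\bigskip

\noindent
Let $(X_t)$ be centered with $\alpha(n)=O(n^{-a})$ and $P(\|X_0\|>x)=O(x^{-p})$, where $a>0$ and $p>2$. For bounded series put $p=\infty$. Then $\int_0^{\alpha(n)}Q^2=O(n^{-a(1-2/p)})$. If $a(1-2/p)>1$, the invariance principle holds at every frequency. Otherwise Theorem~\ref{th2} gives
$$
\dim N^*\leq1-a(1-2/p).
$$
By Theorem~\ref{th4}(a), the CLT itself can fail on a set of exactly this dimension.

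\section{Proofs}\label{se:proofs}

We write $A\lesssim B$ if $A\leq CB$ for an absolute constant $C$. Assumption~\ref{ass} is in force in Sections~\ref{se:prelim}--\ref{se:upper}.

\subsection{Preliminary lemmas}\label{se:prelim}

The first two lemmas follow the martingale method of \citet{Wu} and \citet{PW}. For $D\in L^2_H(\Omega)$ with $\mathcal{P}_0D=D$, consider the martingale
$$
M_n(D;\theta)=\sum_{t=1}^n(D\circ T^t)\,e^{-\ii t\theta}.
$$
We will use the standard fact that $E\max_{t\leq n}|\xi\circ T^t|^2=o(n)$ for square integrable $\xi$.

\begin{Lemma}\label{le:approx}
For $\theta\notin N$ there is a unique $D(\theta)\in L^2_H(\Omega)$ with $\mathcal{P}_0D(\theta)=D(\theta)$ and $\nu_2\big(S_n(\theta)-M_n(D(\theta);\theta)\big)=o(\sqrt n)$. It is $H_0$-valued if $\theta\in\{0,\pi\}$. If $\theta\notin N^*$, then also
$$
E\max_{k\leq n}\|S_k(\theta)-M_k(D(\theta);\theta)\|^2=o(n).
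$$
\end{Lemma}

\begin{proof}
Put $D_m=\sum_{j=0}^{m-1}\mathcal{P}_0(X_j)e^{-\ii j\theta}$. Since $X_t-R_t^m=\sum_{j=0}^{m-1}\mathcal{P}_{t-j}X_t$, we have
$$
S_k(\theta)-S_k(R^m;\theta)-M_k(D_m;\theta)=\sum_{j=0}^{m-1}\Big(\sum_{t=1-j}^{k-j}-\sum_{t=1}^k\Big)\mathcal{P}_t(X_{t+j})e^{-\ii(t+j)\theta}.
$$
At most $m^2$ terms remain on the right. For fixed $m$, its maximum over $k\leq n$ is therefore $o(\sqrt n)$ in $L^2$. In particular,
$$
\limsup_n n^{-1/2}\nu_2\big(S_n(\theta)-M_n(D_m;\theta)\big)=\eta_m(\theta).
$$
The identity $\nu_2(M_n(D;\theta))=\sqrt n\,\nu_2(D)$ gives uniqueness, and it shows that $\nu_2(D_m-D_{m'})\leq\eta_m(\theta)+\eta_{m'}(\theta)$. Choose $m_i$ with $\eta_{m_i}(\theta)\to0$. Then $D_{m_i}$ converges, and its limit $D(\theta)$ has the required properties. If $\theta\notin N^*$, choose $m_i$ with $\eta^*_{m_i}(\theta)\to0$ and apply Doob's inequality to $M_k(D_{m_i}-D(\theta);\theta)$.
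\end{proof}

\begin{Lemma}\label{le:mart}
Let $\theta_1,\ldots,\theta_d$ be as in {\bf (III)} and set $2\pi\mathcal{F}_\theta=E[D(\theta)\otimes D(\theta)]$. The polygonal lines with vertices $(k/n,M_k(D(\theta_j);\theta_j)/\sqrt n)$ converge jointly to independent Brownian motions whose laws at time $1$ are those in {\bf (II)}.
\end{Lemma}

\begin{proof}
Project onto the first $q$ vectors of an orthonormal basis of $H_0$. By Doob's inequality the error in the supremum norm tends to zero in $L^2$ as $q\to\infty$, uniformly in $n$, and likewise for the Brownian motions. So we may assume that $H$ has finite dimension.

By the martingale invariance principle \citep[Theorem~7.1.4]{EK}, it suffices that the expected maximal jump tends to zero and that the quadratic covariations at each time $u$ converge in probability to those of the limit. The first requirement follows from the fact recalled above. The covariations of the real and imaginary parts are linear combinations of averages
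$$
\frac1n\sum_{t\leq nu}(\xi\circ T^t)\,e^{-\ii t\varphi}
$$
and their conjugates. Here $(\xi,\varphi)$ is $(\xi_j\overline{\xi_l},\,\theta_j-\theta_l)$ or $(\xi_j\xi_l,\,\theta_j+\theta_l)$, where the first factor is a coordinate of $D(\theta_j)$ and the second comes from a coordinate of $D(\theta_l)$. By the mean ergodic theorem, such an average converges in $L^1$ to $uE\xi$ if $\varphi=0$, and to $0$ if $\varphi\notin\Lambda$. Our hypotheses leave only these two cases, and the limits are the asserted covariances.
\end{proof}

The next lemma allows us to pass from Lebesgue measure to a general measure. Let $Y$ be a stationary sequence in $L^2_H(\Omega)$. By Herglotz's theorem, $E\langle Y_h,Y_0\rangle=\int e^{\ii hx}\sigma_Y(dx)$ for a positive measure $\sigma_Y$ of mass $\nu_2(Y_0)^2$. For integers $L\geq1$ put
$$
p_L(Y;\theta)=\Big(\int\frac{L}{1+L^2|\theta-x|^2}\,\sigma_Y(dx)\Big)^{1/2},\qquad q_L(Y;\theta)=\max_{1\leq n\leq L}p_n(Y;\theta).
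$$

\begin{Lemma}\label{le:kernel}
Let $\mu$ be a finite measure on $\TT$.
\begin{description}
\item[(a)] $\nu_2(S_n(Y;\theta))\lesssim\sqrt n\,q_L(Y;\theta)$ for $n\leq L$.
\item[(b)] If $E\langle Y_h,Y_0\rangle=0$ for $|h|\geq L$, then $\nu_2(S_n(Y;\theta))\lesssim\sqrt n\,p_L(Y;\theta)$ for $n\geq L$.
\item[(c)] $\int p_L(Y;\theta)\,\mu(d\theta)\lesssim\nu_2(Y_0)\,\kappa_\mu(L-1)$.
\item[(d)] $\mu\{\theta\colon q_L(Y;\theta)>\epsilon\}\lesssim\epsilon^{-1}\nu_2(Y_0)\,\kappa_\mu(L-1)$ for $\epsilon>0$.
\end{description}
\end{Lemma}

\begin{proof}
We drop $Y$ from $p_L$ and $q_L$. Since $|\sum_{t=1}^ne^{\ii tx}|\leq\min(n,\pi/|x|)$,
$$
E\|S_n(Y;\theta)\|^2=\int\Big|\sum_{t=1}^ne^{\ii t(x-\theta)}\Big|^2\sigma_Y(dx)\lesssim n\,p_n(\theta)^2.
$$
This gives (a). For (b), cut $\{1,\ldots,n\}$ into consecutive blocks of length $L$, the last one possibly shorter. There are at most $2n/L$ blocks. As $np_n(\theta)^2$ increases with $n$, each block sum has second moment $\lesssim Lp_L(\theta)^2$. The sums over the odd blocks are orthogonal, and so are those over the even blocks. This proves (b).

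Let $m_L(x)=L\,\mu\{\theta\colon|\theta-x|\leq1/L\}$. We have
\begin{equation}\label{dirichlet}
\Big|\sum_{t=0}^{L-1}e^{\ii tx}\Big|\geq L/2\qquad\text{for }|x|\leq1/L.
\end{equation}
So $m_L$ is at most four times the convolution of $\mu$ with the Fej\'er kernel $\sum_{|t|<L}(1-|t|/L)e^{\ii tx}$. Parseval's identity yields
\begin{equation}\label{mL}
\int_\TT m_L(x)^2\,dx\lesssim\kappa_\mu(L-1)^2.
\end{equation}
If $n\leq L$ and $|x-\theta|\leq1/L$, then $p_n(\theta)\leq2p_n(x)$, because $1+(y+1)^2\leq3(1+y^2)$. Averaging over these $x$ and integrating with respect to $\mu$, we obtain
$$
\int p_L\,d\mu\leq\int p_L\,m_L\,dx,\qquad \mu\{q_L>\epsilon\}\leq\int_{\{q_L>\epsilon/2\}}m_L\,dx.
$$
Now $\int p_L^2\,dx\leq\pi\nu_2(Y_0)^2$. Further, $q_L^2$ is bounded by a constant times the Hardy--Littlewood maximal function of $\sigma_Y$. By the weak type $(1,1)$ inequality, $\{q_L>\epsilon/2\}$ has Lebesgue measure $\lesssim\epsilon^{-2}\nu_2(Y_0)^2$. Parts (c) and (d) follow from \eqref{mL} and the Cauchy--Schwarz inequality.
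\end{proof}

\subsection{Tightness}\label{se:tight}

The invariance principle rests on a maximal inequality in which the supremum over the sample size stands inside the integral over the frequencies. We prepare it with two lemmas.

Put $\tau(z)=E(\|X_0\|^2-z^2)_+$. Call a random variable $U\geq0$ \emph{dominated} if $E(U^2-z^2)_+\leq\tau(z)$ for all $z>0$. By Jensen's inequality, $U$ is dominated whenever $U^2$ is an average of variables of the form $\|E_kX_t\|^2$.

\begin{Lemma}\label{le:delta}
If $U$ and $V$ are dominated and $EV\leq\gamma_n$, then $E[UV]\leq2\delta_n$. Moreover,
$$
r_n^2\leq2\delta_n\lesssim\int_0^{\alpha(n)}Q^2(u)\,du.
$$
\end{Lemma}

\begin{proof}
For $z>0$ we have
$$
UV\leq2zV+(U^2-z^2)_++(V^2-z^2)_+.
$$
This is clear if $U\leq2z$. Otherwise use $UV\leq(U^2+V^2)/2$ and $(U^2+z^2)/2\leq U^2-z^2$. Taking expectations proves the first claim. The choice $U=V=\|E_0X_n\|$ gives $r_n^2\leq2\delta_n$.

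For the last bound we use the covariance inequality of \citet{DP}, a consequence of Grothendieck's inequality. It states that
$$
|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\lesssim\alpha\,\|\xi\|_\infty\|\xi'\|_\infty
$$
for bounded random elements $\xi,\xi'$ of a separable Hilbert space whose $\sigma$-algebras have strong mixing coefficient $\alpha$. The constant does not depend on the space, so we can apply it to a whole block of observations.

Let $I\subset[n,\infty)$ be a finite interval and $Z=|I|^{-1/2}(X_t\colon t\in I)\in H_0^I$. Then $Z$ is centered and $\|Z\|$ is dominated. Write $Z=Z'+Z''$ with $Z'=Z1_{\{\|Z\|\leq2z\}}$. Take $\xi'=Z'$ and let $\xi$ be the unit vector in the direction of $E_0Z'-EZ'$ (zero if this vanishes). We get $E\|E_0Z'-EZ'\|\lesssim z\alpha(n)$. Since $zx\leq x^2-z^2$ for $x\geq2z$, we also have $zE\|Z''\|\leq\tau(z)$. Consequently
$$
z\gamma_n+\tau(z)\lesssim z^2\alpha(n)+\int_0^1(Q^2(u)-z^2)_+\,du.
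$$
As $z\downarrow Q(\alpha(n))$, the right side tends to $\int_0^{\alpha(n)}Q^2$. If $\alpha(n)=0$, let $z\to\infty$ instead.
\end{proof}

\begin{Lemma}\label{le:sieve}
For every finite measure $\mu$ and all complex numbers $x_1,\ldots,x_L$,
$$
\int\max_{k\leq L}\Big|\sum_{t=1}^kx_te^{-\ii t\theta}\Big|^2\mu(d\theta)\lesssim L\,\omega_\mu(1/L)\sum_{t=1}^L|x_t|^2.
$$
\end{Lemma}

\begin{proof}
For Lebesgue measure this is the Carleson--Hunt inequality \citep{Hu}. We transfer it to $\mu$ as in the proof of the large sieve by \citet{Ga}. Every smooth function $g$ satisfies
$$
|g(\theta)|^2\lesssim L\int_{|x-\theta|\leq1/L}\big(|g(x)|^2+L^{-2}|g'(x)|^2\big)\,dx.
$$
Apply this to each partial sum, take the maximum over $k$ and integrate with respect to $\mu$. Fubini's theorem produces the factor $L\omega_\mu(1/L)$. It remains to use the Lebesgue case for the coefficients $x_t$ and $tx_t/L$.
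\end{proof}

\begin{Proposition}\label{prop}
For every finite measure $\mu$ and every $m\geq0$,
\begin{align*}
&\int\sup_{n\geq1}\frac1nE\max_{k\leq n}\|S_k(R^m;\theta)\|^2\,\mu(d\theta)\\
&\qquad\lesssim\mu(\TT)\,r_m^2+\sum_{L\in\{1,2,4,\ldots\}}L\,\omega_\mu(1/L)\min(r_m^2,\delta_L).
\end{align*}
\end{Proposition}

\begin{proof}
At the cost of a factor $2$ we may restrict $n$ to powers of two. We start from a pathwise inequality of Garsia's type, as in \citet{DR}, and then group its cross terms by scale.\medskip

\noindent\emph{Step 1.} Let $(x_t)$ be a real, adapted and square integrable sequence. Put $s_k=x_1+\cdots+x_k$, $w_k=\max(0,s_1,\ldots,s_k)$ and $\Delta_k=w_k-w_{k-1}$. Since $w_k=s_k$ whenever $\Delta_k>0$,
$$
w_n^2\leq2\sum_{k\leq n}s_k\Delta_k=2s_nw_n-2\sum_{k<t\leq n}\Delta_kx_t.
$$
Using $2s_nw_n\leq2s_n^2+w_n^2/2$ and expanding $s_n^2$, we get
\begin{equation}\label{garsia}
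w_n^2\leq4\sum_{t\leq n}x_t^2+4\sum_{k<t\leq n}d_kx_t,\qquad d_k=2x_k-\Delta_k.
\end{equation}
For an interval $I=(a,b]$ let $x_I^*=\max_{k\in I}|s_k-s_a|$. Then $0\leq w_b-w_a\leq x_I^*$, and so $|\sum_{k\in I}d_k|\leq3x_I^*$. In particular, the pairs with $t=k+1$ contribute at most $12\sum_tx_t^2$ to \eqref{garsia}.

Let $I_{L,a}=(aL,(a+1)L]$, where $L$ is a power of two. To a pair with $t\geq k+2$ assign the largest $L$ such that $k\in I_{L,a}$ and $t\in I_{L,b}$ with $b-a\geq2$. Maximality forces $b-a\leq3$, and all pairs in $I_{L,a}\times I_{L,b}$ are assigned the same $L$. Hence these pairs are partitioned into rectangles $I\times I'$ with $I=I_{L,a}$, $I'=I_{L,a+c+1}$ and $c\in\{1,2\}$. For each $L$ and $c$ there are at most $n/L$ rectangles. As $(d_k)$ is adapted,
\begin{equation}\label{rect}
E\sum_{(k,t)\in I\times I'}d_kx_t\leq3E\Big[x_I^*\,\Big|\sum_{t\in I'}E_{\max I}\,x_t\Big|\Big].
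\end{equation}

\noindent\emph{Step 2.} Write $Y=R^m$ and let $(v_l)$ be an orthonormal basis of $H_0$. Define
\begin{align*}
A_{L,l}(\theta)&=\max_{-L<k\leq0}\Big|\sum_{-L<t\leq k}\langle Y_t,v_l\rangle e^{-\ii t\theta}\Big|,\\
B_{L,c,l}(\theta)&=\Big|\sum_{cL<t\leq(c+1)L}\langle E_0Y_t,v_l\rangle e^{-\ii t\theta}\Big|.
\end{align*}
Apply Step 1 to the four sequences $\pm\langle Y_t,v_l\rangle\cos t\theta$ and $\pm\langle Y_t,v_l\rangle\sin t\theta$. In \eqref{rect} we bound the real sums by the moduli of the corresponding complex sums. By stationarity, the right side is then at most $3E[A_{L,l}(\theta)B_{L,c,l}(\theta)]$, wherever the rectangle is located. Summing over $l$ gives
\begin{equation}\label{pointwise}
\frac1nE\max_{k\leq n}\|S_k(Y;\theta)\|^2\lesssim r_m^2+\sum_L\sum_{c=1}^2\frac1L\,E\sum_lA_{L,l}(\theta)B_{L,c,l}(\theta).
\end{equation}
The right side does not depend on $n$.\medskip

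\noindent\emph{Step 3.} We integrate over $\theta$ before taking expectations. For each realization, the Cauchy--Schwarz inequality in $(l,\theta)$ and Lemma~\ref{le:sieve} give
$$
\frac1L\int\sum_lA_{L,l}(\theta)B_{L,c,l}(\theta)\,\mu(d\theta)\lesssim L\,\omega_\mu(1/L)\,UV,
$$
where
$$
U^2=\frac1L\sum_{-L<t\leq0}\|Y_t\|^2,\qquad V^2=\frac1L\sum_{cL<t\leq(c+1)L}\|E_0Y_t\|^2.
$$
We always have $E[UV]\leq r_m^2$. If $L<m$, then $r_m^2\leq r_L^2\leq2\delta_L$. If $L\geq m$, then $E_0Y_t=E_0X_t$ for $t>L$. In this case $EV\leq\gamma_L$, both variables are dominated, and Lemma~\ref{le:delta} gives $E[UV]\leq2\delta_L$. Thus $E[UV]\leq2\min(r_m^2,\delta_L)$ in all cases, and the claim follows from \eqref{pointwise}.
\end{proof}

\subsection{Proofs of Theorems~\ref{th1} and \ref{th2}}\label{se:upper}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $\theta\notin N$ and $2\pi\mathcal{F}_\theta=E[D(\theta)\otimes D(\theta)]$. The martingale $M_n(D(\theta);\theta)$ has covariance operator $2\pi n\mathcal{F}_\theta$. So {\bf (I)} follows from Lemma~\ref{le:approx} and the inequality
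$$
\|E[Z\otimes Z]-E[Z'\otimes Z']\|_{\mathcal{T}}\leq\nu_2(Z-Z')\big(\nu_2(Z)+\nu_2(Z')\big).
$$
Parts {\bf (II)} and {\bf (III)} follow from Lemmas~\ref{le:approx} and~\ref{le:mart}.

It remains to show that $\mu(N)=0$. If $r_m=0$ for some $m$, then $N$ is empty. Otherwise normalize $r_0=1$ and put $L_k=\min\{n\colon r_n\leq2^{-k}\}$. This sequence is non-decreasing and unbounded, and $L_1\geq1$. Since $L_{k+1}>n$ is equivalent to $2^{-k}<2r_n$,
\begin{align}
\sum_{k\geq0}2^{-k}\kappa_\mu(L_{k+1}-1)&=\sum_{n\geq0}\big(\kappa_\mu(n)-\kappa_\mu(n-1)\big)\sum_{k\colon L_{k+1}>n}2^{-k}\nonumber\\
&\leq4J_r(\mu)<\infty.\label{sumk}
\end{align}
Let
$$
Y^k_t=R_t^{L_k}-R_t^{L_{k+1}}=\sum_{L_k\leq j<L_{k+1}}\mathcal{P}_{t-j}X_t.
$$
Then $\nu_2(Y_0^k)\leq\nu_2(R_0^{L_k})\leq2^{-k}$, and $E\langle Y^k_h,Y^k_0\rangle=0$ for $|h|\geq L_{k+1}$. By \eqref{sumk}, parts (c) and (d) of Lemma~\ref{le:kernel} and the Borel--Cantelli lemma, $\mu$-almost every $\theta$ satisfies
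$$
\sum_{k\geq0}p_{L_{k+1}}(Y^k;\theta)<\infty\qquad\text{and}\qquad q_{L_{k+1}}(R^{L_k};\theta)\to0.
$$
Fix such a $\theta$ and an index $i$. For large $n$ choose $k>i$ with $L_k\leq n<L_{k+1}$, and write $R^{L_i}=\sum_{i\leq j<k}Y^j+R^{L_k}$. Parts (a) and (b) of Lemma~\ref{le:kernel} give
$$
n^{-1/2}\nu_2\big(S_n(R^{L_i};\theta)\big)\lesssim\sum_{j\geq i}p_{L_{j+1}}(Y^j;\theta)+q_{L_{k+1}}(R^{L_k};\theta).
$$
Let $n\to\infty$ and then $i\to\infty$. We find $\eta_{L_i}(\theta)\to0$, so $\theta\notin N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The invariance principle outside $N^*$ follows from Lemmas~\ref{le:approx} and~\ref{le:mart}. For (a), note that $\omega_\mu(1/n)\delta_n$ is non-increasing. Hence the hypothesis implies $\sum_LL\,\omega_\mu(1/L)\delta_L<\infty$, where $L$ runs through the powers of two. By dominated convergence, the bound in Proposition~\ref{prop} tends to zero as $m\to\infty$. Therefore $\int\inf_m\eta_m^*(\theta)^2\,\mu(d\theta)=0$, that is, $\mu(N^*)=0$. Part (b) follows from (a), Frostman's lemma and Lemma~\ref{le:delta}.
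\end{proof}

\subsection{Proofs of Theorems~\ref{th3} and \ref{th4}}

\begin{proof}[Proof of Theorem~\ref{th3}]
By {\bf (I)}, (iii) implies (ii). The first expression in \eqref{J} is increasing in $r$, so Theorem~\ref{th1} shows that (ii) implies (i).

Assume (i). Let $\mathcal{C}$ be the convex set of trigonometric polynomials $g(\theta)=\sum_{t\geq0}g_te^{-\ii t\theta}$ such that $\sum_{t\geq n}|g_t|^2\leq r_n^2$ for all $n\geq0$. Given a probability measure $\mu$ on $K$ and an integer $n_0$, put
$$
g(\theta)=\sum_{n=0}^{n_0}\frac{r_n-r_{n+1}}{\kappa_\mu(n)}\sum_{t=0}^n\overline{\widehat\mu(t)}\,e^{-\ii t\theta}.
$$
The triangle inequality in $\ell^2$ shows that $g\in\mathcal{C}$. Moreover $\int g\,d\mu=\sum_{n\leq n_0}(r_n-r_{n+1})\kappa_\mu(n)$. Thus
\begin{equation}\label{unbounded}
\sup_{g\in\mathcal{C}}\int\mathrm{Re}\,g\,d\mu=\infty\qquad\text{for every probability measure $\mu$ on $K$.}
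\end{equation}

We claim that for every $A>0$ some $g\in\mathcal{C}$ has $\mathrm{Re}\,g>A$ on $K$. If not, the Hahn--Banach theorem separates $\{\mathrm{Re}\,g\colon g\in\mathcal{C}\}$ from the open convex set $\{f\in C(K)\colon f>A\}$. So there is a signed measure $\mu\neq0$ on $K$ with $\int\mathrm{Re}\,g\,d\mu\leq\int f\,d\mu$ for all such $g$ and $f$. As the right side is bounded below, $\mu$ is positive. After normalization this contradicts \eqref{unbounded}.

For $j\geq1$ choose $g^j\in\mathcal{C}$ with $|g^j|\geq4^j$ on $K$. With independent standard normal variables $\varepsilon^j_t,\tilde\varepsilon^j_t$, define
$$
X_t=\sum_{j\geq1}2^{-j}\sum_{k\geq0}\big(\mathrm{Re}(g^j_k)\,\varepsilon^j_{t-k}+\mathrm{Im}(g^j_k)\,\tilde\varepsilon^j_{t-k}\big).
$$
This Gaussian series is stationary and ergodic. For the filtration of the innovations we have $\nu_2(E_0X_n)^2\leq\sum_j4^{-j}r_n^2\leq r_n^2$. The bound persists for the smaller natural filtration, and it implies Assumption~\ref{ass}.

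The summands indexed by $j$ are independent finite moving averages. Keeping only the $j$-th one, we get for $\theta\in K$
$$
\liminf_n\frac1nE|S_n(\theta)|^2\geq4^{-j}\,\frac{|g^j(\theta)|^2+|g^j(-\theta)|^2}{2}\geq\frac{4^j}{2}.
$$
Hence $E|S_n(\theta)|^2/n\to\infty$. The real or the imaginary part of $S_n(\theta)$ is a normal variable carrying at least half of this variance, and (iii) follows.
\end{proof}

For Theorem~\ref{th4} we use a series made of rare oscillating pulses. Let $\Pi$ be a measure on triples $(L,\varphi,A)\in\{1,2,\ldots\}\times\TT\times[0,\infty)$, to be read as length, frequency and amplitude. Assume that
\begin{equation}\label{Pi}
\int L\,d\Pi\leq\frac14\qquad\text{and}\qquad\int LA^2\,d\Pi<\infty.
\end{equation}
Independently for each $k\in\mathbb{Z}$, a pulse starts at $k$ with probability equal to the total mass of $\Pi$, and its parameters $(L_k,\varphi_k,A_k)$ are drawn from the normalized measure. It occupies the interval $I_k=\{k,\ldots,k+L_k-1\}$. It also receives an independent uniform phase $\zeta_k\in\TT$ and an independent fair sign $\varepsilon_k$.

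As in Mat\'ern's hard-core thinning, a pulse is \emph{retained} if it meets no other pulse of equal or greater length. Retained pulses are disjoint. Set
$$
X_t=\varepsilon_kA_k\cos\big(\varphi_k(t-k)+\zeta_k\big)
$$
if $t$ lies in a retained $I_k$, and $X_t=0$ otherwise. This series is stationary, ergodic and symmetric.

\begin{Lemma}\label{le:pulse}
The series just defined has the following properties.
\begin{description}
\item[(a)] $P(|X_0|>x)\leq\int_{\{A>x\}}L\,d\Pi$ for $x\geq0$.
\item[(b)] $\alpha(n)\leq15\int_{\{L>n/4\}}L\,d\Pi$ for $n\geq1$, and Assumption~\ref{ass} holds.
\item[(c)] $(S_n(\theta)/\sqrt n)$ is not tight if $G(\theta):=\int_{\{|\theta-\varphi|\leq1/L\}}A^2L^2\,d\Pi$ is infinite.
\end{description}
\end{Lemma}

\begin{proof}
Part (a) is a union bound over the pulses containing $0$.

For (b), let $B$ be the event that a pulse of length greater than $n/4$ meets $[0,n]$. Then
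$$
P(B)\leq\int_{\{L>n/4\}}(n+L)\,d\Pi\leq5\int_{\{L>n/4\}}L\,d\Pi.
$$
Construct $X'$ from the pulses starting at or before $n/2$ only, and $X''$ from the other pulses only. These two sequences are independent. Suppose that $B$ does not occur. A pulse containing some $t\leq0$ then lies in $(-\infty,n/4)$, so every pulse meeting it starts before $n/2$. A pulse containing some $t\geq n$ lies in $(3n/4,\infty)$, and no pulse starting at or before $n/2$ reaches that far. Hence $X_t=X'_t$ for all $t\leq0$ and $X_t=X''_t$ for all $t\geq n$. It follows that $\alpha(n)\leq3P(B)$. In particular $\alpha(n)\to0$, so $\mathcal{G}_{-\infty}$ is trivial. Together with (a) and \eqref{Pi} this gives Assumption~\ref{ass}.

For (c), condition on everything except the signs. Then $S_n(\theta)=\sum_k\varepsilon_ky_{k,n}$ with fixed complex numbers $y_{k,n}$. Put $V_n=\sum_k|y_{k,n}|^2$. The conditional fourth moment of $|S_n(\theta)|$ is at most $3V_n^2$. By the Paley--Zygmund inequality, $|S_n(\theta)|^2\geq V_n/2$ with conditional probability at least $1/12$. So it suffices to show that $V_n/n\to\infty$ a.s.

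A retained pulse contained in $[1,n]$ contributes
$$
A_k^2\,\Big|\sum_{t=0}^{L_k-1}\cos(\varphi_kt+\zeta_k)e^{-\ii t\theta}\Big|^2
$$
to $V_n$. The mean of this expression over $\zeta_k$ is at least $\frac14A_k^2\,|\sum_{t=0}^{L_k-1}e^{\ii t(\varphi_k-\theta)}|^2$. By \eqref{dirichlet} this is at least $A_k^2L_k^2/16$ when $|\theta-\varphi_k|\leq1/L_k$. Given its own parameters and phase, the pulse is deleted with probability at most
$$
\int_{\{L\geq L_k\}}(L+L_k)\,d\Pi\leq\frac12.
$$
Apply the ergodic theorem to the contributions of the pulses of length at most $\ell$, and let $\ell\to\infty$. We obtain $\liminf_nV_n/n\geq G(\theta)/32=\infty$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
(a) For $j\geq0$ let $\Phi_j$ be the set of centers of at most $C2^{js}$ arcs of radius $2^{-j}$ which cover the set $K_s$ of Section~\ref{se:examples}. Put $u_j=a_{2^{j+2}}$ and define $\Pi$ by
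$$
\int f\,d\Pi=\frac1{15}\sum_{j\geq0}\frac{2^{-j}}{|\Phi_j|}\sum_{\varphi\in\Phi_j}\int_{u_{j+1}}^{u_j}f\big(2^j,\varphi,Q_0(u)\big)\,du.
$$
Then \eqref{Pi} holds. By Lemma~\ref{le:pulse}(a), $P(|X_0|>x)$ is at most the Lebesgue measure of $\{Q_0>x\}$, so $Q\leq Q_0$. If $2^j>n/4$, then $u_j\leq a_n$. Hence Lemma~\ref{le:pulse}(b) gives $\alpha(n)\leq a_n$.

Let $\psi_j=\int_0^{u_j}Q_0^2$, which decreases to zero. For $\theta\in K_s$,
$$
G(\theta)\geq\frac1{15C}\sum_{j\geq0}2^{j(1-s)}(\psi_j-\psi_{j+1})\geq\frac{1-2^{s-1}}{15C}\sum_{j\geq0}2^{j(1-s)}\psi_j.
$$
The last series diverges by the hypothesis and Cauchy's condensation test. Now apply Lemma~\ref{le:pulse}(c).\medskip

(b) Since $\HH^s(K)=0$, there are points $\phi_i\in\TT$ and positive integers $\ell_i$ with $\sum_i\ell_i^{-s}\leq1/4$, such that every $\theta\in K$ satisfies $|\theta-\phi_i|\leq1/\ell_i$ for infinitely many $i$. Let $\Pi$ be the sum of the point masses of size $\ell_i^{-2}$ at $(\ell_i,\phi_i,1)$. Then \eqref{Pi} holds, $|X_t|\leq1$, and $G(\theta)=\infty$ on $K$. By Lemma~\ref{le:pulse}, the series is strongly mixing and tightness fails at every point of $K$. If $s<1$, then for a constant $C_s$ depending only on $s$,
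$$
\sum_{n\geq1}n^{-s}\alpha(n)\leq15\sum_i\frac1{\ell_i}\sum_{n<4\ell_i}n^{-s}\leq C_s\sum_i\ell_i^{-s}<\infty.
$$
\end{proof}

\end{document}
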